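# Quasi-Polynomial Trapping of ReLU Committee Machines with Unstandardized Inputs and Signed Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equations that describe online stochastic gradient descent (SGD) in the hidden manifold model are derived for centered inputs. We ask what the thermodynamic limit is when standardization is omitted. The student is a two-layer ReLU network of fixed width, initialized with a random first layer and a positive second layer. The inputs are concentrated vectors in $\mathbb R^N$ whose mean has norm of order $\sqrt N$. The labels are sub-Gaussian and are negative with positive limiting probability. We prove that at every fixed learning rate, however small, the student asymptotically does no better than a constant predictor for $\exp[(c_*-o(1))\log^2N]$ steps. The constant $c_*$ is explicit: it depends on two moments of the inputs and on the Cramér–Lundberg ruin exponent of the labels. When the labels have positive mean and a nonvanishing linear signal, we find the logarithmic asymptotics of the time needed to reach overlap $N^{\beta-1}$, for $1/2<\beta<1$. With centered inputs, $N^{\beta+o(1)}$ steps suffice. For a single unit, the slowdown begins at an explicit learning rate of order $(\log N)^{-1/2}$.

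## I. Introduction

In the statistical physics of online learning, a two-layer network with $N$ inputs is described by order parameters that obey ordinary differential equations (ODEs) on the time scale of $N$ samples [1,2]. Goldt et al. [3] extended this description to structured inputs through the hidden manifold model. Bae and Jeong [4] then replaced the Gaussian latent vector of that model by Gaussian mixtures. Their simulations follow the ODEs once the latent coordinates are standardized. Without standardization they leave the ODEs, but still agree with simulations on a Gaussian of the same mean and variance.

This leaves a question open: *if the unstandardized dynamics is universal but does not follow the ODEs, what is its thermodynamic limit?*

The rigorous universality results do not cover this case. Gheissari and Jagannath [5] require class means of norm $O(1)$, and Young [6] treats centered product laws. Unstandardized data have a mean of norm $\sqrt N$. For linear networks, such a mean creates one large Hessian eigenvalue [7]. For suitably adapted algorithms, a random mean of this size can even make learning easier [8].

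A separate literature studies ReLU units that stop firing. It treats the mean dynamics of one unit on shifted Gaussian inputs [9], target scaling and momentum [10], label noise [11], and failures of gradient descent with a bias [12]. The closest idea to ours is that of Dufort-Labbé et al. [13], who use simplified random-walk models to argue that the inactive region attracts a unit because the SGD noise vanishes there. To our knowledge, the resulting sample complexity in high dimension has not been determined. The usual classification by information exponent [14] gives polynomial sample complexities.

We consider ReLU students with positive second-layer weights and labels that can be negative. Under the assumptions of Section III, our findings are the following.

- At a fixed learning rate, each unit fires only $N^{o(1)}$ times in any polynomial number of steps. The weights are therefore frozen on the ODE time scale.
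- The frozen period lasts at least $\exp[(c_*-o(1))\log^2N]$ steps. We determine the growth exponent of the number of firings throughout this period, and relate it to the overlap with the labels.
- These exponents are the same for a Gaussian mixture and for the Gaussian with its mean and covariance. They depend on the labels through a ruin exponent, which is not determined by the mean and variance of the labels.

The mechanism is that of Bouchaud's trap model [15], with trap depths generated by SGD itself. Large deviations of random walks have also been used to study loss spikes in SGD [16].

Section II gives the background, Section III the input settings, and Section IV the results. Section V proves the main theorem. Section VI discusses limitations, and Section VII concludes. The remaining proofs are in the appendices.

## II. Background

### A. Hidden Manifold Model

A latent vector $\mathbf C\in\mathbb R^D$ and a feature matrix $F\in\mathbb R^{D\times N}$ generate the input, the teacher preactivations and the label:

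$$X=\tanh(\mathbf CF/\sqrt D),\qquad \nu=\mathbf C\widetilde W^\top/\sqrt D,\qquad y=\sum_{m=1}^M\widetilde v_m(\nu_m)_+ .\tag{1}$$

Here $u_\pm=\max(\pm u,0)$. In the thermodynamic limit, $N\to\infty$ and $D/N\to\delta\in(0,\infty)$, while the widths stay fixed.

### B. Dynamics of the Student Weights

The student has $K$ units, with $\lambda_k=w_k\cdot X$ and $\hat y=\sum_kv_k(\lambda_k)_+$. In the notation of [3,4], $w_k=W_k/\sqrt N$. Let $\mathcal E=\hat y-y$. Each step $t=0,1,\dots$ uses a fresh sample:

$$w_k\leftarrow w_k-\frac\eta N v_k\,\mathcal E\,\mathbf 1\{\lambda_k>0\}X,\qquad v_k\leftarrow v_k-\frac\eta N(\lambda_k)_+\,\mathcal E.\tag{2}$$

The vectors $w_k(0)\sim\mathcal N(0,I/N)$ are independent of each other and of the data. **Throughout, the initial values $v_k^0=v_k(0)$ are fixed positive numbers.**

Unit $k$ *fires* when $\lambda_k>0$, and $n_k(t)$ counts its firings before step $t$. We also track the generalization error $\epsilon_g=\frac12\mathbb E(\hat y-y)^2$ and the overlap $r_k=\operatorname{Cov}(\lambda_k,y)$. Both are computed on a fresh sample.

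### C. The Ruin Exponent

For a sub-Gaussian variable $Y$ with $\mathbb P(Y<0)>0$, define

$$\Lambda(\vartheta)=\log\mathbb Ee^{-\vartheta Y},\qquad \theta=\sup\{\vartheta\ge0:\Lambda(\vartheta)\le0\}.\tag{3}$$

This is the Cramér–Lundberg exponent. It is finite, and it is positive exactly when $\mathbb EY>0$. By convexity, $\Lambda<0$ on $(0,\theta)$, while $\Lambda>0$ and $\Lambda'>0$ on $(\theta,\infty)$. For labels $\pm1$ with $\mathbb P(Y=1)=p\in(\frac12,1)$, one finds $\theta=\log[p/(1-p)]$.

When $\theta>0$, the largest drop in $n$ steps of a random walk with increments $Y$ is about $(\log n)/\theta$ [17]. We prove the version for dependent increments that we need.

## III. Method

### A. General Input Setting

The proofs use only a few properties of the law of $(X,y)$. Write

$$a=\mathbb EX,\qquad x=X-a,\qquad \rho=\mathbb E[yx],\qquad \ell=\log N.$$

Then $r_k=w_k\cdot\rho$. We model the inputs as concentrated vectors, as in [18].

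**Assumption 1.** There is a constant $L$ such that, for every 1-Lipschitz $\Psi:\mathbb R^N\to\mathbb R$ and every $u>0$,

$$\mathbb P(|\Psi(X)-\mathbb E\Psi(X)|>u)\le2e^{-u^2/L^2},\qquad \mathbb P(|y|>u)\le2e^{-u^2/L^2}.$$

Moreover, $q_N:=\mathbb E|x|^2/N\to q>0$, and $y$ converges in law to a variable $Y$ with $\mathbb P(Y<0)>0$.

**Assumption 2 (unstandardized inputs).** $|a|^2/N\to\kappa\in(0,\infty)$.

Assumption 1 implies that $|\rho|$ is bounded. Under Assumption 2, $\Pi$ denotes the orthogonal projection onto $a^\perp$.

### B. Gaussian Mixture Setting

In model (1), let $F$ have independent $\mathcal N(0,1)$ entries. Let $\mathbf C$ consist of independent blocks of bounded size, each a finite Gaussian mixture. Uniformly over blocks, the mixture weights are bounded below, the component means are bounded, and the eigenvalues of the component covariances lie in a compact subset of $(0,\infty)$. Assume

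$$|\mathbb E\mathbf C|^2/D\to\mu^2,\qquad \mathbb E|\mathbf C-\mathbb E\mathbf C|^2/D\to\sigma^2 .$$

The teacher is deterministic, with $\widetilde v$ fixed, $|\widetilde W_m|^2=O(D)$ and $\max_{m,r}|\widetilde W_{m,r}|=o(\sqrt D)$. Assume that the mean and covariance of $\nu$ converge. Let $Y$ be the teacher output on a Gaussian vector with these limiting moments, and assume $\mathbb P(Y<0)>0$.

**Proposition 1.** The following statements hold in probability over $F$. Here $Z,Z'$ are independent standard Gaussians.

(a) Assumption 1 holds and $|a|^2/N\to\kappa$, where

$$\kappa=\mathbb E_Z\big(\mathbb E_{Z'}\tanh(\mu Z+\sigma Z')\big)^2,\qquad q=\mathbb E\tanh^2(\mu Z+\sigma Z')-\kappa .$$

(b) If $\mu\neq0$, Assumption 2 holds. If $\mathbb E\mathbf C=0$, as after standardization, then $|a|\to0$.

(c) Suppose some $\operatorname{Cov}(\nu_m,y)$ has a nonzero limit. Then $|\Pi\rho|$ is bounded away from zero when $\mu\ne0$, and $|\rho|$ is bounded away from zero when $\mathbb E\mathbf C=0$.

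The proof is in Appendix A.

## IV. Results

### A. Unstandardized Input Results

We first describe the mechanism informally. The mean preactivation $h_k=w_k\cdot a$ moves by order $\eta$ at each firing, so it is a fast variable. At $h_k=-H$ with $H$ large, the unit waits about $e^{H^2/2q}$ steps for its next firing. Its output at that firing is almost zero, so $h_k$ changes by about $\eta\kappa v_k^0y$. Thus $h_k$, observed at firings, is a random walk driven by the labels. After $n$ firings it has visited depth $\eta\kappa v_k^0(\log n)/\theta$. Learning needs about $N$ firings, and the deepest trap among them costs $\exp(\text{const}\cdot\log^2N)$ steps.

We allow $\eta$ to depend on $N$. A fixed learning rate corresponds to $\chi=\infty$ below.

**Theorem 1 (trapping law).** Let Assumptions 1 and 2 hold. Let $\eta$ be bounded with $\eta^2\ell\to\chi\in(0,\infty]$, and suppose $K=1$ if $\chi<\infty$. Fix $s>0$ and set

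$$t_*=\lfloor e^{s\eta^2\ell^2}\rfloor,\qquad \beta_k=\min\Big\{s\chi,\ \frac{\theta\sqrt{2qs}}{\kappa v_k^0}\Big\}.$$

If $\max_k\beta_k<1$, then the following hold in probability for every $k$.

(i) $\log(1+n_k(t_*))/\log N\to\beta_k$.

(ii) Uniformly for $t\le t_*$,

$$|w_k(t)-w_k(0)|+|v_k(t)-v_k^0|\to0,\qquad \epsilon_g(t)\ge\tfrac12\operatorname{Var}Y-o(1).$$

(iii) Uniformly for $t\le t_*$,

$$r_k(t)=\eta v_k^0\big(|\Pi\rho|^2+o(1)\big)\frac{n_k(t)}N+O\Big(\frac{\ell}{\sqrt N}\Big).$$

For fixed $\eta$, put $v_{\min}=\min_kv_k^0$ and

$$c_*=\frac{(\eta\kappa v_{\min})^2}{2q\theta^2}\in(0,\infty].\tag{4}$$

Part (ii) then applies up to time $\exp(c\log^2N)$ for every $c<c_*$. If $\mathbb EY\le0$, it applies for every $c$. Letting $s\downarrow0$ in (i) shows that, for each fixed $A$, the student outputs exactly zero on all but $N^{o(1)}$ of the first $N^A$ samples.

**Corollary 1 (onset of learning).** Keep the assumptions of Theorem 1 on the data, $\eta$ and $K$. Suppose also that $\mathbb EY>0$ and $\liminf|\Pi\rho|>0$. For $\beta\in(\frac12,1)$, let $T_\beta$ be the first time at which $\max_kr_k\ge N^{\beta-1}$. Then, in probability,

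$$\log T_\beta=(1+o(1))\max\Big\{\beta\log N,\ \frac{(\beta\eta\kappa v_{\min})^2}{2q\theta^2}\log^2N\Big\}.\tag{5}$$

*Proof.* The function $s\mapsto\max_k\beta_k$ is continuous and strictly increasing. It equals $\beta$ at $s=\max\{\beta/\chi,(\beta\kappa v_{\min})^2/(2q\theta^2)\}$. Apply (i) and (iii) on either side of this value, using $\eta=N^{o(1)}$. ∎

For one unit, (5) identifies a critical learning rate

$$\eta_c=\frac{\theta\sqrt{2q}}{\kappa v^0\sqrt{\log N}} .$$

Let $\eta/\eta_c$ be a positive constant. If it is at most one, then $T_\beta=N^{\beta+o(1)}$ for all $\beta\in(\frac12,1)$. If it exceeds one, the exponent of $T_\beta$ tends to $(\eta/\eta_c)^2>1$ as $\beta\uparrow1$.

### B. Standardized Input Results

For comparison, we record the usual behavior in the same setting.

**Proposition 2.** Let Assumption 1 hold with $|a|\to0$. Fix $\eta>0$ and $\beta\in(0,1)$. At $t=\lfloor N^\beta\rfloor$, in probability,

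$$n_k(t)=\big(\tfrac12+o(1)\big)t,\qquad r_k(t)=\eta v_k^0\big(|\rho|^2+o(1)\big)\frac t{2N}+O\Big(\frac\ell{\sqrt N}\Big).$$

Consider the mixture model with $\mu\neq0$, $\mathbb EY>0$ and fixed $\eta$, and suppose that the condition of Proposition 1(c) holds before and after standardization. Standardization then reduces $T_\beta$ from $\exp[(\beta^2c_*+o(1))\log^2N]$ to at most $N^{\beta+o(1)}$.

### C. Order-One Overlap Results

Theorem 1 stops just before the overlap becomes of order one. In the basic teacher–student model we can cross this last interval.

**Proposition 3.** Let $K=1$, fix $\eta>0$, and let $X\sim\mathcal N(a,I)$ satisfy Assumption 2. Let $y=\varphi(\omega\cdot X)$, where $\omega\perp a$ is a unit vector and $\varphi$ is a fixed nondecreasing Lipschitz function. Assume $\mathbb Ey>0$ and $\mathbb P(y<0)>0$. For every $\alpha>0$ there is $r_0>0$ such that, with probability at least $1-\alpha-o(1)$, the overlap $\omega\cdot w$ reaches $r_0$ before time $\exp[(c_*+\alpha)\log^2N]$.

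Together with Theorem 1(ii), this shows that $c_*$ is the exact constant for weak recovery in this model. The proof is in Appendix B.

## V. Derivation of the Trapping Law

We first prove a Gaussian equivalence property that remains accurate on very rare events. We then use it to study each unit at its firing times. The constants $c,C>0$ do not depend on $N$ and may change from line to line. "W.h.p." means with probability tending to one.

### A. Gaussian Equivalence with Relative Error

Let $z_k=\Pi w_k(0)$ and $G(u)=\mathbb P(\mathcal N(0,q_N)>u)$. The next lemma adapts the two-replica argument for random projections [19].

**Lemma 1.** Fix $\varepsilon>0$, and let $\psi=\psi_N(X,y)$ satisfy $\mathbb E\psi^2\le C$. There is $c>0$ such that the following holds w.h.p. over the initialization. For all $u\in[-\infty,\infty)^K$ and all vectors $\Delta_k$ with $|\Delta_k|\le N^{-\varepsilon}$,

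$$\Big|\mathbb E\Big[\psi\prod_k\mathbf 1\{(z_k+\Delta_k)\cdot x>u_k\}\Big]-\mathbb E\psi\prod_kG(u_k)\Big|\le N^{-c}\prod_kG(u_k)+e^{-\ell^3}.$$

The expectation is over $(X,y)$. The statement also holds with $\Pi=I$, under Assumption 1 alone.

*Proof.* We may assume $\psi\ge0$. Write $G_u=\prod_kG(u_k)$, and let $x'$ be an independent copy of $x$. Apply concentration to $|x|$, to $a\cdot x/|a|$, and, given $x'$, to $x\cdot\Pi x'$. Outside an event of probability $Ce^{-cN^{1/3}}$, the Gram matrix of $\Pi x/\sqrt N$ and $\Pi x'/\sqrt N$ is $q_NI+O(N^{-1/3})$.

Fix such a pair and regard the initialization as random. The vector $(z_k\cdot x,z_k\cdot x')_{k\le K}$ is centered Gaussian with covariance $q_NI+O(N^{-1/3})$. On $[-\ell^2,\ell^2]^{2K}$, its density is $1+O(N^{-1/4})$ times that of $\mathcal N(0,q_NI)$. Both laws give mass $O(e^{-c\ell^4})$ to the complement.

Let $A(u)$ be the first expectation in the lemma with all $\Delta_k=0$. Expanding the square with two replicas gives

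$$\mathbb E_{w(0)}\big(A(u)-G_u\mathbb E\psi\big)^2\le CN^{-1/4}G_u^2+Ce^{-c\ell^4},$$

where the exceptional pairs are handled by Cauchy–Schwarz. Hence $|A(u)-G_u\mathbb E\psi|\le N^{-1/16}G_u+e^{-2\ell^3}$, except with probability $O(N^{-1/8})$.

Set $c_0=\min\{\varepsilon/2,1/(16K)\}$. In each coordinate take the grid of mesh $N^{-c_0}$ in $[-\ell^2,\ell^2]$, together with $\pm\infty$. There are $o(N^{1/8})$ grid vectors, so w.h.p. the estimate holds at all of them.

For general $u$, let $u_k^-$ and $u_k^+$ be the nearest grid points with $u_k^-\le u_k-N^{-c_0}$ and $u_k^+\ge u_k+N^{-c_0}$. For every admissible $\Delta_k$,

$$\mathbb P(|\Delta_k\cdot x|>N^{-c_0})\le2e^{-N^\varepsilon/L^2}.$$

The expectation in the lemma therefore lies between $A(u^+)$ and $A(u^-)$, up to $O(e^{-cN^\varepsilon})$. Finally, $|(\log G)'(u)|\le C(1+|u|)$ gives

$$G_{u^\pm}=\big(1+O(\ell^2N^{-c_0})\big)G_u+O(e^{-c\ell^4}).\qquad∎$$

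Each argument below uses finitely many functions $\psi$. We condition on an initialization for which Lemma 1 holds for these functions and $|z_k|\le2$. We also use that $w_k(0)\cdot a$ is bounded in probability.

### B. Dynamics at Firing Times

Define

$$d=\eta\ell,\quad H_*=\sqrt{2qs}\,d,\quad \gamma_k=\eta v_k^0|a|^2/N,\quad h_k=w_k\cdot a,\quad \Delta_k=w_k-z_k .$$

Then $c\sqrt\ell\le d\le C\ell$, $t_*=\lfloor e^{sd^2}\rfloor$, and $\lambda_k=h_k+(z_k+\Delta_k)\cdot x$.

Choose $\varepsilon>0$ with $\max_k\beta_k<1-3\varepsilon$. Let $\tau$ be the minimum of $t_*$ and the first time at which some unit violates

$$|\Delta_k|\le N^{-\varepsilon},\qquad |v_k-v_k^0|\le N^{-\varepsilon},\qquad h_k\le\ell,\qquad n_k<N^{1-3\varepsilon}.\tag{6}$$

Before $\tau$ all $v_k$ are positive, so $\hat y\ge0$. In a state satisfying (6), Lemma 1 bounds the firing probability $p_k$:

$$\tfrac12G(-h_k)-e^{-\ell^3}\le p_k\le2G(-h_k)+e^{-\ell^3}.\tag{7}$$

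Let $\mathbb P_k$ and $\mathbb E_k$ refer to a fresh sample conditioned on $\lambda_k>0$. If also $h_k\ge-2H_*$, then $p_k\ge e^{-C\ell^2}$. Uniformly over such states, Lemma 1 gives

$$\mathbb E_k\psi=\mathbb E\psi+O(N^{-c}),\tag{8}$$

$$\mathbb P_k(\lambda_j>0)\le2G(-h_j)+e^{-\ell^2}\qquad(j\ne k),\tag{9}$$

$$\mathbb P_k\big(\lambda_k>(h_k)_++u\big)\le Ce^{-(u^2+2u(h_k)_-)/2q_N}+e^{-\ell^2}\qquad(u\ge0).\tag{10}$$

Call a firing of unit $k$ *regular* if it occurs before $\tau$ from a state with $h_k\ge-2H_*$. For fixed $k$, let $t_1<t_2<\cdots$ be these times, with $t_i=\infty$ once they run out. Let $\mathcal F_i$ be generated by $t_i$ and the samples strictly before $t_i$. The event $\{t_i=t\}$ is the intersection of a past event with $\{\lambda_k(t)>0\}$. Hence, on $\{t_i<\infty\}$, the sample at time $t_i$ has conditional law $\mathbb P_k$ given $\mathcal F_i$.

**Lemma 2.** Let $I_i\in\mathcal F_i$. Let $\xi_i$ be $\mathcal F_{i+1}$-measurable, with $\mathbb E[e^{\xi_i}\mid\mathcal F_i]\le\varrho<1$ on $I_i$. Define $S_0=0$ and $S_i=(S_{i-1}+\xi_i)\mathbf 1_{I_i}$. Then $\mathbb Ee^{S_i}\le1/(1-\varrho)$ for all $i$.

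*Proof.* Iterate $\mathbb Ee^{S_i}\le1+\varrho\,\mathbb Ee^{S_{i-1}}$. ∎

**Lemma 3.** For each fixed $\alpha\in(0,1)$, the following hold w.h.p. for all steps before $\tau$.

(a) No unit fires while $h_k<-(1+\alpha)H_*$. In particular, all firings are regular.

(b) At every firing of unit $k$, $|y|\le C\sqrt\ell$ and $\lambda_k\le(h_k)_++C\sqrt\ell$.

(c) A unit with $h_k\le-\alpha d$ never fires together with another unit.

(d) At every firing of unit $k$, the new value $h_k'$ satisfies

$$h_k'-h_k=\gamma_k\big(y-\hat y+O(\ell N^{-\varepsilon})\big).\tag{11}$$

(e) Every jump of $h_k$ has size at most $\alpha d$, and $h_k(t)\le\alpha d$ for $t\le\tau$.

*Proof.* By (7), part (a) fails with probability at most $Kt_*[2G((1+\alpha)H_*)+e^{-\ell^3}]$, which tends to zero.

There are at most $KN$ regular firings. At each of them, (b) fails with conditional probability $O(N^{-2})$. This follows from (10) and from (8) with $\psi=e^{y^2/4L^2}$.

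Part (c) is empty if $K=1$. Otherwise $d^2/\ell\to\infty$. By (9), at a regular firing of another unit, a unit with $h_k\le-\alpha d$ fires with probability at most $N^{-2}$.

The exact increment of $h_k$ is $-\eta v_k\mathcal E(|a|^2+a\cdot x)/N$. Since $t_*\le e^{C\ell^2}$, w.h.p. $|a\cdot x|\le|a|\ell^2$ at every step. Also $|\mathcal E|\le C\ell$ at firings, by (b) and (6). This proves (d).

For (e), fix $\alpha'>0$. Let $I_i$ be the event that $t_i<\infty$ and $h_k(t_i)\ge\alpha'd$, and set

$$\xi_i=\big(y-\tfrac12v_k^0\lambda_k+1\big)/\alpha'.$$

On $I_i$ we have $p_k\ge1/3$, and both $y$ and $w_k\cdot x$ are sub-Gaussian. Thus $\mathbb E_ke^{\xi_i}\le C_{\alpha'}e^{-v_k^0d/2}\le\frac12$ for large $N$. Lemma 2 and a union bound give $\max_{i\le N}S_i\le2\ell$ w.h.p.

By (11), a run of consecutive firings from above $\alpha'd$ therefore raises $h_k$ by at most $2\alpha'\gamma_k\ell\le C\alpha'd$. The jump that starts the run is at most $C\gamma_k\sqrt\ell=o(d)$. Since $\alpha'$ is arbitrary, $\max_{t\le\tau}(h_k)_+=o(d)$ in probability. Now (b) gives $|\mathcal E|\le C\sqrt\ell+o(d)$ at firings, so all jumps are $o(d)$. ∎

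### C. Upper Bound on the Number of Firings

We look for a short run of unfavorable labels, as in the Erdős–Rényi law [20]. Fix $\beta>\theta\sqrt{2qs}/(\kappa v_k^0)$. Choose $\vartheta>\theta$ with $\kappa v_k^0\beta/\vartheta>\sqrt{2qs}$, and put $m=\Lambda'(\vartheta)>0$. Take $\alpha$ so small that

$$\vartheta\alpha<\tfrac14\Lambda(\vartheta),\qquad \Big(1-\frac\alpha m\Big)\frac{\kappa v_k^0\beta}{\vartheta}-2\alpha>(1+\alpha)\sqrt{2qs}.\tag{12}$$

Let $y_i$ be the label at $t_i$. If $t_i=\infty$, use an independent copy of $Y$ and add it to $\mathcal F_{i+1}$. By (8) and Assumption 1, uniformly,

$$\mathbb E[y_i^je^{-\vartheta y_i}\mid\mathcal F_i]=\mathbb E[Y^je^{-\vartheta Y}]+o(1),\qquad j=0,1,2.$$

Consider a window of $n_0=\lceil\beta\ell/(\vartheta m)\rceil$ consecutive indices, and condition on its past. Let $B$ be the event that $|\sum y_i+mn_0|\le\alpha n_0$, where the sum is over the window.

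Tilt the law by the product of the factors $e^{-\vartheta y_i}/\mathbb E[e^{-\vartheta y_i}\mid\mathcal F_i]$. Under the tilted law, each $y_i$ has conditional mean $-m+o(1)$ and bounded conditional variance. By Chebyshev's inequality, $B$ has tilted probability at least $\frac12$. Its original conditional probability is therefore at least

$$\tfrac12\exp\big\{-n_0[\vartheta(m+\alpha)-\Lambda(\vartheta)+o(1)]\big\}\ge N^{-\beta+c}.$$

The first $N^\beta$ indices contain $\lfloor N^\beta/n_0\rfloor$ disjoint windows, so w.h.p. $B$ occurs in one of them.

Suppose $n_k(\tau)>N^\beta$. Then that window consists of actual firings and is followed by another firing. Since $\hat y\ge0$, (11) shows that $h_k$ falls by at least $\gamma_k[(m-\alpha)n_0-o(1)]$ during the window. It starts at a value at most $\alpha d$. By (12) it ends below $-(1+\alpha)H_*$, and the next firing contradicts Lemma 3(a).

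Combining this with $n_k(\tau)\le t_*$, we obtain

$$n_k(\tau)\le N^{\beta_k+o(1)}\quad\text{in probability.}\tag{13}$$

### D. Freezing of the Weights

We now show that $\tau=t_*$ w.h.p. At a regular firing, $p_k\ge e^{-C\ell^2}$. Any variable with a uniformly sub-Gaussian tail thus has fourth moment $O(\ell^4)$ under $\mathbb P_k$. This applies to $|x|/\sqrt N$ and to every unit projection of $x$. The same bound holds for $\mathcal E$, because $h_j\le\ell$ for all $j$. Consequently,

$$\big|\mathbb E_k[v_k\mathcal E\,\Pi x]\big|\le C\ell^2,\qquad \mathbb E_k|v_k\mathcal E\,\Pi x|^2\le C\ell^4N.$$

By (2) and Lemma 3(a), w.h.p., for all $t\le\tau$,

$$\Pi\Delta_k(t)=-\frac\eta N\sum_{t_i<t}v_k\mathcal E\,\Pi x.\tag{14}$$

The sum has at most $N^{1-3\varepsilon}+1$ terms. Split it into its conditional means and a martingale. Doob's inequality gives $\max_{t\le\tau}|\Pi\Delta_k|\le\ell^3N^{-3\varepsilon/2}$ w.h.p.

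Lemma 3(a,e) gives $|h_k|\le C\ell$ up to and including time $\tau$. Hence $|\Delta_k-\Pi\Delta_k|=|h_k|/|a|\le C\ell/\sqrt N$. Lemma 3(b) and (2) give $|v_k-v_k^0|\le C\ell^2N^{-3\varepsilon}$.

Together with Lemma 3(e) and (13), these bounds show that (6) still holds at time $\tau$. So $\tau=t_*$ w.h.p. This proves the upper bound in (i) and the first claim of (ii).

### E. Lower Bound on the Number of Firings

There is nothing to prove if $\theta=0$. Otherwise fix $0<\beta<\beta_k$, and choose $\vartheta\in(0,\theta)$ with $\kappa v_k^0\beta/\vartheta<\sqrt{2qs}$. Let $I_i$ be the event that $t_i<\infty$ and $h_k(t_i)\le-\alpha d$. Set

$$\xi_i=\vartheta\big(2v_k^0\min(\lambda_k,\ell)-y+N^{-\varepsilon/2}\big).$$

On $I_i$, (10) shows that $e^{2\vartheta v_k^0\min(\lambda_k,\ell)}\to1$ in $L^2(\mathbb P_k)$, uniformly. By (8) and Cauchy–Schwarz, $\mathbb E_ke^{\xi_i}\to e^{\Lambda(\vartheta)}<1$.

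Put $n=\lfloor N^\beta\rfloor$ and $S_i^+=(S_i)_+$. Lemma 2 and Markov's inequality give, w.h.p.,

$$\sum_{i=0}^ne^{S_i^+}\le n\ell.\tag{15}$$

Work on the events of Lemma 3 and Section V.D. On $I_i$, unit $k$ fires alone and $\lambda_k\le\ell$. By (11), $h_k$ then falls by at most $\gamma_k\xi_i/\vartheta$. After any other firing, $h_k\ge-2\alpha d$. By induction, after the $i$th firing,

$$-h_k\le2\alpha d+\gamma_kS_i/\vartheta .$$

Let $p^{(i)}$ be the firing probability at that moment, and let $J=\gamma_k^2/(2q\vartheta^2)$. By (15), $\gamma_kS_i^+=O(d)$. Use (7) and the bound $G(H)\ge ce^{-H^2/2q_N}/(1+H)$ for $H\ge0$. For $i\le\min\{n,n_k(t_*)\}$ and large $N$, this gives

$$1/p^{(i)}\le\exp\big(J(S_i^+)^2+C\alpha d^2\big),$$

with $C$ independent of $\alpha$.

The function $S\mapsto JS^2-S$ is convex, so on $[0,\log(n\ell)]$ it is largest at an endpoint. With (15), this yields

$$\sum_{i\le\min\{n,n_k(t_*)\}}\frac1{p^{(i)}}\le e^{C\alpha d^2}\max\big\{n\ell,\ e^{J\log^2(n\ell)}\big\}\le t_*^{1-c}.\tag{16}$$

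The last inequality holds for small $\alpha$, because $\beta<s\chi$ and $(\kappa v_k^0\beta/\vartheta)^2<2qs$.

The vector $w_k$ changes only when unit $k$ fires. The wait after its $i$th firing is therefore conditionally geometric, with mean $1/p^{(i)}$. Sum these waits over all $i\geq 0$ for which $\sum_{j\le i}1/p^{(j)}\le t_*^{1-c}$. This sum has expectation at most $t_*^{1-c}$.

If $n_k(t_*)\le n$ and (16) holds, the same sum is at least $t_*$. By Markov's inequality, this has probability $o(1)$. Part (i) follows.

### F. Generalization Error and Overlap

Write $(\lambda_j)_+=\int_0^\infty\mathbf 1\{\lambda_j>u\}\,du$. Since $h_j\le\ell$, the range $u>\ell^2$ contributes $O(e^{-c\ell^4})$ to the expectations below, even after division by $p_k$.

Lemma 1 with $\psi=y-\mathbb Ey$ gives $\operatorname{Cov}(\hat y,y)=O(\ell^2N^{-c})$. Since $\epsilon_g\ge\frac12\operatorname{Var}y-\operatorname{Cov}(\hat y,y)$, part (ii) is proved.

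For (iii), decompose

$$r_k=z_k\cdot\rho+h_k\frac{a\cdot\rho}{|a|^2}+\rho\cdot\Pi\Delta_k .$$

The first two terms are $O(\ell/\sqrt N)$ w.h.p. Let $V=\rho\cdot\Pi x$, so that $\mathbb EV=0$ and $\mathbb E[yV]=|\Pi\rho|^2$. Lemma 1 with $\psi=V$ and $\psi=yV$ gives

$$\mathbb E_k[\hat yV]=O(\ell^2N^{-c}),\qquad \mathbb E_k[yV]=|\Pi\rho|^2+O(N^{-c}).$$

By (14), the third term equals $(\eta/N)\sum_{t_i<t}v_k(y-\hat y)V$. The conditional means in this sum add up to $v_k^0(|\Pi\rho|^2+o(1))n_k(t)$. Its martingale part has variance $O(\ell^4N^{1-3\varepsilon})$, so w.h.p. it stays below $\sqrt N$ in absolute value. This completes the proof of Theorem 1. ∎

### G. Standardized Inputs

*Proof of Proposition 2.* Take $\Pi=I$, $t_*=\lfloor N^\beta\rfloor$ and $\varepsilon$ with $\beta<1-3\varepsilon$. Define $\tau$ by (6), and call every firing before $\tau$ regular. Before $\tau$ we have $|h_k|\le3|a|\to0$, so Lemma 1 gives $p_k=\frac12+o(1)$. Lemma 3(b) holds with the same proof, and $n_k\le t_*$ replaces (13).

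The estimates of Sections V.D and V.F now apply, with $x+a$ in place of $\Pi x$ in (14). The extra term $v_k\mathcal Ea$ has conditional $L^2$ norm $o(1)$, so it changes none of them. Hence $\tau=t_*$ w.h.p., and (iii) holds with $\Pi=I$. The martingale law of large numbers gives $n_k(t_*)=(\frac12+o(1))t_*$. ∎

## VI. Discussion

### A. Relation to the Affine Gaussian Proxy

By Proposition 1, a mixture and the Gaussian with its mean and covariance have the same $\kappa$, $q$ and $\theta$. This proves, at the level of exponents, the agreement with the affine proxy observed in [4]. That work attributes the loss of the ODE description to unequal variances. Theorem 1 shows a second obstruction, which is caused by the mean and persists when all variances are equal.

The effect can require very large $N$. The simulations in [4] use $\eta=0.2$, $N\le4096$, and component means that are small compared with the standard deviations. There $\eta\kappa\sqrt{\log N}$ is small. We do not claim that trapping explains those curves, and we report no simulations of our own.

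### B. Limitations

The proofs use $\hat y\ge0$. A second layer with all weights negative is covered by reversing the signs of $v$ and $y$, but mixed signs are not covered. Nonnegative labels are also excluded, as are several units at learning rates of order $(\log N)^{-1/2}$.

The lower bound on the learning time holds in the full setting of Theorem 1. The matching upper bound is proved only for overlaps $N^{\beta-1}$ under the assumptions of Corollary 1, and for small order-one overlaps in the model of Proposition 3. We make no claim about the later approach to the minimal error.

## VII. Conclusion

For ReLU students with a positive second layer and labels that can be negative, a mean of norm $\sqrt N$ freezes online SGD on every polynomial time scale at any fixed learning rate. The slow dynamics that remains is still Gaussian-universal in the inputs, but it is governed by rare runs of negative labels. Centering removes the fast variable through which these runs trap a unit. Second layers of mixed sign, and the true time scale when $\mathbb EY\le0$, remain open.

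## Appendix A: Derivation for Gaussian Mixture Inputs

**Concentration.** Let $P=\sum_j\pi_jP_j$ be the law of a block. Each $P_j$ satisfies the Poincaré and logarithmic Sobolev inequalities with a uniform constant. Each also dominates $cU$, where $U$ is the uniform law on the unit ball. Thus $|P_jf-Uf|^2\le c^{-1}\operatorname{Var}_{P_j}f$, and so

$$\operatorname{Var}_Pf\le P(f-Uf)^2\le C\,P|\nabla f|^2 .$$

Decomposing the entropy over the components gives

$$\operatorname{Ent}_Pf^2\le C\,P|\nabla f|^2+\log(1/\min_j\pi_j)\,Pf^2 .$$

Rothaus's inequality, $\operatorname{Ent}f^2\le\operatorname{Ent}(f-Pf)^2+2\operatorname{Var}f$, turns these two bounds into a uniform logarithmic Sobolev inequality. That inequality passes to products and implies sub-Gaussian concentration of Lipschitz functions [21, Ch. 5].

The map $\mathbf C\mapsto X$ has Lipschitz constant at most $\|F\|/\sqrt D$, which is bounded w.h.p. The label is a uniformly Lipschitz function of $\mathbf C$ with bounded mean. Lindeberg's theorem, applied to the blocks, shows that $y$ converges in law to $Y$.

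**Moments.** Let $F_i$ be the $i$th column of $F$, and let $\mathbf C'$ be an independent copy of $\mathbf C$. Define

$$k(\mathbf C,\mathbf C')=\mathbb E_F\big[\tanh(F_1\cdot\mathbf C/\sqrt D)\tanh(F_1\cdot\mathbf C'/\sqrt D)\big].$$

In probability, $|\mathbf C|^2/D\to\mu^2+\sigma^2$ and $\mathbf C\cdot\mathbf C'/D\to\mu^2$. Hence $k\to\kappa$. The variables $a_i^2$ are bounded and i.i.d., with mean $\mathbb Ek$, so $|a|^2/N\to\kappa$. The same argument for $\mathbb EX_i^2$ gives $q$. Since $\tanh$ is strictly increasing, $q>0$, and $\kappa>0$ when $\mu\ne0$.

Let $b(\mathbf C)=\mathbb E_Z\tanh'(|\mathbf C|Z/\sqrt D)$. It is bounded and converges in probability to some $b_0>0$. Because $\tanh$ is odd, its Hermite expansion gives

$$k=b(\mathbf C)b(\mathbf C')\frac{\mathbf C\cdot\mathbf C'}D+O\Big(\frac{|\mathbf C\cdot\mathbf C'|^3}{|\mathbf C|^3|\mathbf C'|^3}\Big).$$

If $\mathbb E\mathbf C=0$, the first term has mean $|\mathbb E[b\mathbf C]|^2/D\le C\operatorname{Var}(b)/D=o(1/D)$. The second has mean $O(D^{-3/2})$, by concentration. Therefore $\mathbb E_F|a|^2=N\,\mathbb Ek\to0$. This proves (a) and (b).

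**Signal.** Put $p=\widetilde W_m/\sqrt D$ and $\omega_i=p\cdot F_i/\sqrt N$. Then $|\omega|$ is bounded w.h.p. For $\psi\in\{1,y-\mathbb Ey\}$, the quantity $\omega\cdot\mathbb E[\psi X]$ is a sum of i.i.d. functions of the columns of $F$. By Gaussian integration by parts, its mean is $\sqrt{N/D}\;\mathbb E[\psi\nu_mb(\mathbf C)]$. Its variance is at most $\mathbb E_F[(p\cdot F_1)^2(\mathbb E[\psi X_1])^2]$.

For $\psi=1$ both are bounded, so $\omega\cdot a/|a|\to0$ when $\mu\ne0$. For $\psi=y-\mathbb Ey$, the variable $\rho_1=\mathbb E[\psi X_1]$ is bounded, and $\mathbb E_F\rho_1^2=\mathbb E[\psi\psi'k]\to0$. The variance therefore vanishes, and

$$\omega\cdot\rho\to\delta^{-1/2}b_0\lim\operatorname{Cov}(\nu_m,y)\ne0 .$$

When $\mu\neq0$, $\omega\cdot\Pi\rho$ has the same limit. This proves (c). ∎

## Appendix B: Derivation of the Order-One Overlap

Fix $\vartheta\in(0,\theta)$. We choose small constants $b$, $\varepsilon$ and $r_0$, in this order. Index the state by the number $i$ of firings, and write $Q=|w|^2$, $R=\omega\cdot w$ and $\gamma=\eta\kappa v^0$. Stop when one of the following fails:

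$$i<\varepsilon N,\quad |Q-1|\le b,\quad |v-v^0|\le b,\quad |h|\le\ell^2,\quad -N^{-1/3}\le R<r_0 .$$

At a firing, $\zeta=w\cdot x$ has law $\mathcal N(0,Q)$ conditioned on $\zeta>-h$. The part of $x$ orthogonal to $w$ remains an independent standard Gaussian. Hence

$$\nu:=\omega\cdot X=R\zeta/Q+\sqrt{1-R^2/Q}\,Z,$$

with $Z$ standard Gaussian and independent of $\zeta$. The event $|a\cdot x|>N^{3/4}$ has conditional probability $o(1/N)$, and we discard trajectories on which it occurs. On the others, $h'=h+\gamma'(y-v\lambda)$ with $|\gamma'/\gamma-1|\le Cb$.

**Depth.** Let $\mathcal V(h)=e^{-\vartheta h/\gamma}+e^{Bh}$, with $B$ a large constant. For $h\le0$ we have $\mathbb P(\lambda>u)\le e^{-(u^2+2u|h|)/2Q}$ and $\zeta=|h|+\lambda\ge0$. Since $\varphi$ is nondecreasing and Lipschitz,

$$\varphi(Z)-Cr_0|Z|-o(1)(1+\lambda)\le y\le C(1+|Z|+\lambda+r_0|h|).$$

The upper bound gives $\mathbb Ee^{Bh'}\le C_B$ for small $r_0$. The lower bound shows that $\mathbb Ee^{-\vartheta(h'-h)/\gamma}$ is bounded. Because $\Lambda(\vartheta)<0$, this expectation is at most some $\varrho<1$ when $h\le-H_0$, provided $H_0$ is large and $b,r_0$ are small.

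For $h\ge0$, the firing probability is at least $\frac12$, so $\Xi=1+|\zeta|+|Z|$ is uniformly sub-Gaussian. Also

$$-Ch-C\Xi\le h'\le(1-c)h+C\Xi .$$

For large $B$, the two cases together give $\mathbb E\mathcal V(h')\le\varrho\mathcal V(h)+C$. Thus $\mathbb E\mathcal V(h_i)\le C$, where the expectation is restricted to trajectories that have not been discarded or stopped before $i$. It follows that, w.h.p.,

$$-(1+b)\gamma\ell/\vartheta\le h_i\le C\ell$$

throughout. Moreover, $\mathbb E\sum_i(1+h_i^4)\le C\varepsilon N$.

**Slow variables.** The absolute increments of $Q$ and $v$ have conditional mean at most $C(1+h^2)/N$. By Markov's inequality, with probability at least $1-C\sqrt\varepsilon$, their total variations and $N^{-1}\sum_i(1+h_i^2)$ are all at most $\sqrt\varepsilon$. We take $\sqrt\varepsilon<b/2$.

The increment of $R$ is $(\eta v/N)(y-v\lambda)\nu$. Its conditional mean is

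$$\frac{\eta v}N\Big(\mathbb E[Z\varphi(Z)]+O\big(|R|(1+h^2)\big)\Big),$$

and its conditional second moment is at most $C(1+h^4)/N^2$. Here $\mathbb E[Z\varphi(Z)]>0$, since $\varphi$ is nondecreasing and not constant.

By Doob's inequality, the martingale part of $R$ stays within $N^{-2/5}$ of zero w.h.p., and $|R(0)|\le N^{-2/5}$ w.h.p. The drift is positive whenever $|R|\le N^{-1/3}$, and it is always $O(\ell^4/N)$ per firing. Hence $R$ does not reach its lower barrier.

The process therefore stops either with $R\ge r_0$ or with $i\ge\varepsilon N$. In the second case, $R\ge c\varepsilon-Cr_0\sqrt\varepsilon-o(1)$. This also exceeds $r_0$ if $r_0=c\varepsilon/3$ and $\varepsilon$ is small.

**Elapsed time.** There are at most $N$ waits. By the depth bound, each has conditional mean at most $\exp[(1+Cb)\gamma^2\ell^2/(2\vartheta^2)]$. Apply Markov's inequality as in Section V.E. Since $q=1$, taking $\vartheta$ close to $\theta$ and $b,\varepsilon$ small proves Proposition 3. ∎
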